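\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mput}{\mathcal{M}_{\mathrm{put}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Manifold Learning from Incomplete Data and Unknown Noise in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $d$-dimensional manifold $\M\subset[-1,1]^n$ of volume $V$ and reach $\tau$ from samples whose coordinates are mostly missing or badly corrupted. Let $K=V/\tau^d$, and suppose that $\tau$ exceeds $n^\gamma$ by logarithmic factors, for some fixed $\gamma>0$. We show that $O(n\tau^{-2}\log(nK))$ randomly placed coordinates of each sample suffice to recover $\M$ to any accuracy in polynomial time. When $\tau\asymp\sqrt n$ this number is logarithmic, although the data matrix may have full rank. We also recover $\M$ in polynomial time under noise of size up to $c\tau/\sqrt{\log(nK)}$ in every coordinate. The noise must be centered and independent across coordinates, but its law is unknown, may be heavy-tailed, and may depend on the point. In both cases the output is the ridge of a kernel density estimator, and it is a manifold of reach at least $c\tau$. Both thresholds have the optimal order when $n\le K$. The exponent of the running time is $O(1/\gamma)$, and we prove that this is optimal for statistical query algorithms.
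\end{abstract}

\section{Introduction}

\citet{mn} showed that the negative logarithm of a kernel density estimator (KDE) is an approximate squared-distance function in the sense of \citet{fmn}. Its ridge is therefore a manifold close to the one that generated the data. Their samples are complete and noiseless, and they close by asking what can be done under bounded or sub-Gaussian noise.

In high dimension the main obstacle is that a kernel method must know which samples are neighbors. Noise of size $\sigma$ in each coordinate changes squared distances by about $\sigma^2n$, and this change cannot simply be subtracted when the noise law is unknown and varies with the point. Missing data are worse. If each sample reveals far fewer than $\sqrt n$ coordinates, a typical pair of samples has no observed coordinate in common.

In this paper we learn the kernel from the data. Let $\M\subset[-1,1]^n$ have dimension $d$, volume at most $V$ and reach at least $\tau$. Write $K=2+V/\tau^d$ and $\ell=\log(nK)$, and assume that $\tau\ge C\sqrt\ell\max\{n^\gamma,\sqrt\ell\}$. This assumption forces the variation of $\M$ to be spread over many coordinates. We prove the following.
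\begin{enumerate}
\item \emph{Unknown noise} (Theorem \ref{thm:noise}). Suppose the coordinates are corrupted independently by centered noise, of which we know only a moment bound $\sigma\le c\tau/\sqrt\ell$. In time $(nK)^{O(1/\gamma)}$ we construct a manifold that is close to $\M$, is homeomorphic to $\M$, and has reach at least $c\tau$.
\item \emph{Missing entries} (Theorem \ref{thm:missing}). Suppose each coordinate is revealed with probability $p\ge C\ell/\tau^2$. Then the same holds with arbitrarily small Hausdorff error $\varepsilon$, at an extra cost polynomial in $n$ and $V/\varepsilon^d$. The number of entries per sample does not grow as $\varepsilon\to0$.
\item \emph{Lower bounds} (Theorems \ref{thm:info} and \ref{thm:sq}). For $n\le K$, relaxing either threshold by an unbounded factor makes the sample complexity superpolynomial. Statistical query algorithms have complexity $K^{\Omega(1/\gamma)}$, even for bounded noise.
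\end{enumerate}
The denoising step behind these results (Theorem \ref{thm:denoise}) uses only a covering number, so it also applies to sets that are not manifolds.

\subsection{Related work}

Ridge estimators were studied by \citet{oe}, and \citet{qy} recently obtained sharp rates for the ridge of the log-KDE under vanishing Gaussian noise. \citet{filn} construct a manifold of reach $c\tau/d^6$ within $Cd\sigma^2/\tau$ of $\M$. They need isotropic Gaussian noise with $\sigma\lesssim\tau/\sqrt D$, where $D$ is the smaller of $n$ and a power of $K$. We replace $D$ by $\log(nK)$ and drop the Gaussian assumption. In exchange we need the lower bound on $\tau$, and our error bound under noise is weaker than theirs. \citet{filn2} allow large Gaussian noise for manifolds in a strong form of convex position. Local averaging under Gaussian noise is analyzed by \citet{shen}, and \citet{lc} correct pairwise distances for heteroskedastic noise.

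Low-rank completion \citep{cr} needs at least as many entries per column as the rank, which here can be of order $\min\{n,K\}$. Nearest-neighbor completion \citep{blind} relies on overlapping observations. \citet{ebn} treat unions of subspaces using superpolynomially many columns, and \citet{ongie} propose lifting methods for varieties. A logarithmic number of random linear measurements suffices when the manifold is \emph{known} \citep{bw}. We are not aware of an earlier polynomial-time method that learns an unknown manifold from logarithmically many entries per point.

From \citet{ll} we take the ideas of testing differences of samples and of compressing tensors of logarithmic order one factor at a time. \citet{dk} developed these ideas further; see \citet{dd} for recent progress on Gaussian mixtures. Those papers treat finite mixtures from a known family, whose moment tensors have bounded rank. The threshold $\sqrt{\log K}$ first appeared in that setting \citep{rv}. Splitting one observation into independent ones is familiar when the noise family is known \citep{bbh,thin}, and independence across coordinates is the basis of blind denoising \citep{n2s}. Our two main tools are a splitting procedure for an unknown law (Lemma \ref{lem:copies}) and a filter that removes the need for bounded rank (Lemmas \ref{lem:resid} and \ref{lem:pass}).

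\subsection{Outline}

Section \ref{sec:back} gives the model and reduces manifold fitting to finding a good point set. Section \ref{sec:copies} splits each observation into copies. Section \ref{sec:kernel} learns the kernel and treats unknown noise, and Section \ref{sec:missing} treats missing entries. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:disc} discusses what remains open.

\section{Technical background and assumptions}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $H$ for the Hausdorff distance. Derivatives are measured in operator norm. We fix $\gamma\in(0,1/4]$. In statements about manifolds, $c$ and $C$ may depend on $d$ and $\gamma$. Elsewhere they are universal, as are the constants hidden in exponents $O(\cdot)$. Running time counts arithmetic operations and standard random draws, and a symmetric eigendecomposition is charged polynomial cost.

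\subsection{Manifolds}

Let $\M\subset[-1,1]^n$ be a compact $C^2$ submanifold without boundary, of dimension $d\ge1$, volume at most $V$ and reach at least $\tau$. Necessarily $\tau\le\sqrt n$. Put
\[
K_h=2+V/h^d,\qquad \ell_h=\log(nK_h).
\]
We use the following standard facts \citep{federer,nsw,al}.

\begin{lem}\label{lem:geom}
Let $x\in\M$.
\begin{enumerate}
\item[(a)] $\dist(y-x,T_x\M)\le|y-x|^2/(2\tau)$ for all $y\in\M$. Conversely, if this holds for all $x$ and $y$, then the reach is at least $\tau$.
\item[(b)] $\dist(x+v,\M)\le|v|^2/\tau$ for $v\in T_x\M$ with $|v|\le\tau/4$.
\item[(c)] $cu^d\le\vol(\M\cap B(x,u))\le Cu^d$ for $u\le\tau/4$.
\end{enumerate}
\end{lem}

By (c), $\M$ is covered by $CK_h$ balls of radius $h$ when $h\le\tau/4$, and $\vol(\M\cap B(x,u))\le CK_\tau u^d$ for every $u>0$. By (a) and (b), a probability measure $\nu$ on $\M$ satisfies
\begin{equation}\label{eq:bary}
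\int|y-x|^2d\nu(y)\le u^2\le\frac{\tau^2}{16}\quad\Longrightarrow\quad\dist\Big(\int y\,d\nu(y),\M\Big)\le\frac{2u^2}{\tau}.
\end{equation}

\subsection{Model}

Each sample has a hidden state $\omega$, which determines a point $X\in[-1,1]^n$ with law $\mu$. We observe $Y\in\R^n$. Given $\omega$, the coordinates of $Y$ are independent, and
\begin{equation}\label{eq:model}
\E[Y_i\mid\omega]=X_i,\qquad\E[|Y_i|\mid\omega]\le pB,\qquad\E[|Y_i|^3\mid\omega]\le pB^3.
\end{equation}
Here $0<p\le1$ and $B\ge1/p$ are known, and nothing else is known about the noise. We call $\sigma=B\sqrt p$ the \emph{noise level}. It is only an upper bound, and we may increase it by increasing $B$. Different samples are i.i.d. The model includes the following cases.
\begin{itemize}
\item Additive centered noise with third absolute moments at most $a^3$, depending arbitrarily on $X$ and $i$. Take $p=1$ and $\sigma=1+a$.
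\item The same noise, with each entry revealed independently with probability $p$. Divide the revealed entries by $p$ and set the others to zero. Then $\sigma=(1+a)/\sqrt p$.
\item Poisson counts with means $pX_i$, where $X_i\ge0$, divided by $p$. Then $\sigma=2/\sqrt p$.
\end{itemize}
In the results on manifolds, $\mu$ has a density on $\M$ between $1/(2\vol\M)$ and $2/\vol\M$, and $d$, $V$, $\tau$ are known.

\subsection{Ridges of kernel density estimators}

\begin{defn}
An \emph{$(h,\Lambda)$-sample} of $\M$, where $\Lambda\ge1$, is a finite $h$-separated set $Z$ such that each point of $Z$ is within $\Lambda h^2/\tau$ of $\M$ and each point of $\M$ is within $\Lambda h$ of $Z$.
\end{defn}

Separation can be enforced by greedy thinning, which increases $\Lambda$ by one. In this subsection constants may also depend on $\Lambda$, and $h\le c\tau$. Fix $x\in\M$, and let $\Pi$ and $\Pi^\perp$ be the tangent and normal projections at $x$. Lemma \ref{lem:geom} gives
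\begin{align}
&\#(Z\cap B(x,uh))\le C(1+u)^d\quad\text{if }uh\le\tau/8,\label{eq:count}\\
&|\Pi^\perp(z-x)|\le C(h^2+|z-x|^2)/\tau\quad\text{for }z\in Z,\label{eq:normal}\\
&\dist(x+4\Lambda hv,Z)\le2\Lambda h\quad\text{for every unit vector }v\in T_x\M.\label{eq:spread}
\end{align}

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1/32]$ and $0$ on $[1/16,\infty)$. Define
\[
F(y)=-\log\sum_{z\in Z}\chi(|y-z|/\tau)\,e^{-|y-z|^2/2h^2}.
\]
Let $\Pi_{\mathrm{hi}}(y)$ project onto the top $n-d$ eigenvectors of $\nabla^2F(y)$. Our estimator is
\[
\Mput=\{y:\dist(y,Z)<2\Lambda h,\ \Pi_{\mathrm{hi}}(y)\nabla F(y)=0\}.
\]
Apart from the cutoff and the thinning, this is the estimator of \citet{mn}, who bound its reach below by a multiple of $h$. We need a multiple of $\tau$, with constants independent of $n$. A contraction argument similar to the one below appears in \citet{qy}.

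\begin{lem}\label{lem:ridge}
If $Z$ is an $(h,\Lambda)$-sample and $h\le c\tau$, then $\Mput$ is a smooth compact manifold homeomorphic to $\M$, and
\begin{equation}\label{eq:goal}
H(\M,\Mput)\le Ch^2/\tau,\qquad\mathrm{reach}(\Mput)\ge c\tau.
\end{equation}
\end{lem}

\begin{proof}
Rescale so that $h=1$, and move a point of $\M$ to the origin. Let $U=\{y:|\Pi y|\le4\Lambda,\ |\Pi^\perp y|\le4\Lambda\}$. Only points $z$ with $|z|\le\tau/8$ contribute to $F$ on $U$. By \eqref{eq:count}, their sum without the cutoff has $C^4(U)$ norm at most $C$, and it is at least $c$. The cutoff changes it by at most $C\tau^{d+4}e^{-c\tau^2}$ in that norm. Hence $\Psi(y)=|y|^2/2-F(y)$ is within $C/\tau$ in $C^4(U)$ of
\[
\log\sum_{z\in Z,\ |z|\le\tau/8}e^{\ip yz-|z|^2/2}.
\]
The derivatives of this function are the cumulants of the probability weights $w_z\propto e^{-|y-z|^2/2}$. We have $w_z\le Ce^{-|z|^2/4}$, and $w_z\ge c$ when $|z|\le6\Lambda$. By \eqref{eq:count} and \eqref{eq:normal}, the derivatives of $\Psi$ of orders one to four are bounded by $C$, and by $C/\tau$ if one of the directions is normal. By \eqref{eq:spread} applied to $\pm v$, the tangential block of $S=\nabla^2\Psi$ is at least $c_0I$ for some constant $c_0>0$.

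Thus $S$ is within $C/\tau$ in $C^2(U)$ of $S_0=\Pi S\Pi$, whose kernel is the normal space. Since $\nabla^2F=I-S$, the map $\Pi_{\mathrm{hi}}$ is the spectral projection of $S$ for the eigenvalues inside the circle $|\zeta|=c_0/2$. Integrating the identity
\[
(\zeta-S)^{-1}-(\zeta-S_0)^{-1}=(\zeta-S)^{-1}(S-S_0)(\zeta-S_0)^{-1}
\]
over that circle gives $\|\Pi_{\mathrm{hi}}-\Pi^\perp\|_{C^2(U)}\le C/\tau$. In particular $\Pi^\perp$ is injective on the range of $\Pi_{\mathrm{hi}}$, so the ridge equation is equivalent to
\[
\Pi^\perp y=\Pi^\perp\nabla\Psi(y)-\Pi^\perp(\Pi_{\mathrm{hi}}(y)-\Pi^\perp)(y-\nabla\Psi(y)).
\]
The right side has $C^2(U)$ norm at most $C/\tau$. By the contraction principle and implicit differentiation, the solutions in $U$ form the graph of a smooth function over the tangent disc, with $C^2$ norm at most $C/\tau$. This graph is within $C/\tau$ of $\M$, so it equals $\Mput\cap U$.

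Every point of $\Mput$ lies in the cylinder $U$ of its nearest point on $\M$. It follows that $\Mput$ is a compact manifold, that the nearest-point map onto $\M$ is a continuous bijection, and that $H(\M,\Mput)\le C/\tau$.

Finally let $y,y'\in\Mput$, and put the origin at the point of $\M$ nearest to $y$. We claim that $\dist(y'-y,T_y\Mput)\le C|y-y'|^2/\tau$. If $|y-y'|\le1$, this is Taylor's theorem for the graph. Otherwise it follows from Lemma \ref{lem:geom}(a) for $\M$, because both points are within $C/\tau$ of $\M$ and $T_y\Mput$ is within angle $C/\tau$ of $T_0\M$. The converse in Lemma \ref{lem:geom}(a) now bounds the reach.
\end{proof}

\section{Independent copies of one observation}\label{sec:copies}

We would like several independent observations of each point $X$. They cannot be simulated from $Y$, because the product of two of them would be an unbiased estimator of $X_i^2$, and none exists when the variance is unknown. We can, however, simulate independent observations of a perturbed point. The perturbation has size $O(1)$ in each coordinate, however large $\sigma$ is.

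\begin{lem}\label{lem:copies}
There is a randomized map $Y\mapsto(Y^{(1)},\dots,Y^{(10)})$, depending only on $p$ and $B$ and computable in expected time $O(n)$, with the following property. Under \eqref{eq:model}, an enlarged probability space carries a variable $\theta$, which determines $\omega$ and a vector $e\in\R^n$, such that:
\begin{enumerate}
\item[(a)] Given $\theta$, the ten copies are i.i.d.\ with mean $X+e$. Their coordinates are independent and have second moments at most $C\sigma^2$.
\item[(b)] Given $\omega$, the $n$ tuples $(e_i,Y_i^{(1)},\dots,Y_i^{(10)})$ are independent, $\E[e_i\mid\omega]=0$, and $|e_i|\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
We treat the coordinates independently, so fix $\omega$ and $i$, and write $x=X_i$. Let $\mathcal Z=\{\pm2^k:k\ge0\}$. Round $Y_i/B$ without bias to one of its two neighbors in $\mathcal Z\cup\{0\}$. Call the result $\xi$ and its law $P$. Then $P$ has mean $x/B$, and
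\[
P(z)\le8p|z|^{-3}\qquad(z\in\mathcal Z).
\]
For $|z|=1$ this follows from $\E|\xi|\le p$. For $|z|\ge2$ it follows from Markov's inequality, since $\xi=z$ requires $|Y_i|>B|z|/2$.

Define a reference law by $Q(z)=(p/8)|z|^{-5/2}$ on $\mathcal Z$, with the remaining mass at $0$. It has mean zero, second moment at most $p$, and $Q(0)\ge1/2$. Let $\pi_z=|z|^{-1/2}/8$ for $z\in\mathcal Z$, and let $\pi_*=1-\sum_z\pi_z\ge1/8$. With $\Delta=(\delta_1-\delta_{-1})/2$, define
\[
E_z=64p|z|^{-5/2}(\delta_z-\delta_0-z\Delta),\quad a_z=\frac{P(z)|z|^3}{8p},\qquad E_*=\frac{\Delta}{B\pi_*},\quad a_*=x.
\]
All the coefficients $a_z,a_*$ lie in $[-1,1]$, and
\begin{equation}\label{eq:decomp}
P-\delta_0=\sum_{z\in\mathcal Z\cup\{*\}}\pi_za_zE_z.
\end{equation}
Each of these signed measures has total mass zero and is bounded pointwise in absolute value by $1000Q$. For $E_*$ this uses $pB\ge1$. Only $E_*$ has nonzero mean. Put $\epsilon=1/2000$. For $\alpha\in[-1,1]$, the measure $P_{z,\alpha}=Q+\epsilon\alpha E_z$ is then a probability law between $Q/2$ and $3Q/2$.

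Let $g$ be the polynomial of degree at most $10$ with $\frac12\int_{-1}^1g(\alpha)\alpha^k\,d\alpha=\mathbf 1\{k=1\}$ for $0\le k\le10$. Put $\lambda=1/(16\max_{[-1,1]}|g|)\le1/16$. Consider the following experiment. Draw $z$ from $\pi$, then $\alpha$ from the density $\frac12(1+\lambda a_zg(\alpha))$, and then ten independent values from $P_{z,\alpha}$. Expand $P_{z,\alpha}^{\otimes10}$ in powers of $\alpha$. Only the linear term interacts with $g$, so by \eqref{eq:decomp} the ten values have law
\begin{equation}\label{eq:mix}
L_0+\lambda\epsilon\sum_{j=1}^{10}Q^{\otimes(j-1)}\otimes(P-\delta_0)\otimes Q^{\otimes(10-j)}.
\end{equation}
Here $L_0$ is the law obtained with $\alpha$ uniform. It does not depend on $P$, and $L_0\ge2^{-10}Q^{\otimes10}$.

We can sample from \eqref{eq:mix} using $\xi$ alone. Draw $v$ from $L_0$. For each $j$ with $v_j=0$, overwrite $v_j$ by $\xi$ with probability $\lambda\epsilon\prod_{k\ne j}Q(v_k)/L_0(v)$, making these events disjoint. This is possible because the probabilities sum to at most $10\cdot2^{11}\lambda\epsilon<1$. The expected cost is constant, since $L_0(v)$ reduces to a bounded number of geometric series.

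Output $Y_i^{(j)}=Bv_j/(\lambda\epsilon)$. As the laws agree, we may couple the output with the variables $(z,\alpha)$ of the experiment. Given $(z,\alpha)$, the outputs are i.i.d.\ with second moment at most $CpB^2$ and mean
\[
x+e_i:=\mathbf 1\{z=*\}\,\alpha/(\lambda\pi_*).
\]
This quantity is bounded by $8/\lambda$ and has expectation $x$. Let $\theta$ consist of $\omega$ and the pairs $(z,\alpha)$ for all coordinates.
\end{proof}

\section{Learning the kernel by principal components analysis}\label{sec:kernel}

Suppose that the support of $\mu$ is covered by $K$ balls of radius $r$, whose centers we may take in the cube. Draw two independent samples, put $D=X-X'$, and let $W^{(1)},\dots,W^{(10)}$ be the differences of their copies. Until Section \ref{sec:shift}, the symbols $\omega$, $\theta$ and $e$ refer to the pair. Given $\theta$, the copies have mean $b=D+e$. Fix a universal $C_0\ge2$ such that $|e_i|\le C_0$ and the conditional variance of each coordinate is at most $C_0^2\sigma^2$.

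Let $t\ge6$ be an integer. We assume that
\[
2^t\ge\max\{n,K^2\},\qquad\sigma\ge\max\{n^\gamma,\sqrt t\},
\]
and we set $\rho=\max\{2r,C_0\sigma\sqrt t\}$.

\subsection{Definition of the kernel}

The construction uses the parameters
\[
m=\lceil C_3^{t/\gamma}\rceil,\qquad T=(4C_1)^t(mn)^{1-2\gamma},\qquad s=c_4^{1/\gamma}\le1/16.
\]
The universal constants $C_1,C_2,C_3,c_4$ are chosen below, in this order.

Fix a scale $R\ge\rho/s$. Assign each coordinate independently and uniformly to one of $t$ blocks. This partition is shared by all pairs. For $x\in\R^n$, let $x^{[l]}\in\R^n$ equal $\sqrt t\,x/R$ on block $l$ and zero elsewhere. A copy $W$ gives $t$ \emph{views}
\[
y_l=W^{[l]}+sg_l,\qquad1\le l\le t,
\]
where the $g_l$ are fresh standard Gaussian vectors. Given $\theta$, the views are independent with means $b^{[l]}$, and $\mathrm{Cov}(W^{[l]}\mid\theta)\preceq s^2I$. The coordinates of $e^{[l]}$ are bounded by
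\begin{equation}\label{eq:eta}
\eta:=C_0\sqrt t/R\le s\min\{n^{-\gamma},t^{-1/2}\}.
\end{equation}

We compress $y_1\otimes\dots\otimes y_t$ by the recursion
\[
v_0=1,\qquad u_j=v_{j-1}\otimes y_j,\qquad v_j=U_ju_j,
\]
where $U_j$ has at most $m$ rows and these rows are orthonormal. Thus $u_j$ has dimension at most $mn$. Both $u_j$ and $v_j$ are multilinear in the views. Their conditional means given $\theta$, written $\bar u_j$ and $\bar v_j$, are therefore their values at $(b^{[1]},\dots,b^{[j]})$.

Once $U_1,\dots,U_{j-1}$ are fixed, we learn $U_j$ from $2^{3t}m^3n$ fresh pairs. The ten copies of a pair give $u_j^{(1)},\dots,u_j^{(10)}$. The pair \emph{passes the filter} if
\[
|\ip{u_j^{(2k-1)}}{u_j^{(2k)}}|\le T\qquad\text{for }k=1,2,3,4.
\]
Let $\widehat\Sigma_j$ be the symmetric part of the average of $\mathbf 1\{\text{pass}\}\,u_j^{(9)}u_j^{(10)\top}$. The rows of $U_j$ are its top $m$ eigenvectors, or all its eigenvectors if there are fewer than $m$.

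The \emph{test at scale $R$} accepts a new pair if its first copy gives $|v_t|\le2^{-20t}$. The \emph{kernel} $\kappa\in\{0,1\}$ equals $1$ if the tests accept at all scales $R=2^k\rho/s<4\sqrt n$ with $k\ge1$. There are at most $t$ such scales. Training and evaluation cost $2^{O(t/\gamma)}$.

\subsection{Bounds for the filter}

We begin with an anticoncentration inequality in the spirit of \citet{cw}. Its exponent does not deteriorate with the degree.

\begin{lem}\label{lem:anti}
Let $y_l=b_l+\zeta_l+sg_l$ for $1\le l\le k$. Suppose that the $b_l$ are fixed, all $\zeta_l$ and $g_l$ are independent, $g_l$ is standard Gaussian, and $\zeta_l$ is centered with covariance at most $s^2I$. Let $f$ take values in a Hilbert space and be affine in each $y_l$, with $\|f\|_2^2:=\E|f|^2>0$. Then
\[
\P(|f|\le\lambda)\le32^k(\lambda/\|f\|_2)^{1/2}.
\]
\end{lem}

\begin{proof}
By Markov's inequality it suffices to prove $\E|f|^{-1/2}\le32^k\|f\|_2^{-1/2}$.

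A real Gaussian variable $\xi$ with $\E\xi^2=1$ has density at most $1$ on $[-1/4,1/4]$. Hence $\P(|\xi|\le u)\le4u$ for all $u$, and $\E|\xi|^{-1/2}\le4$. By the singular value decomposition, $|a+Ag|^2/(|a|^2+\|A\|_F^2)$ is a convex combination of squares of such variables. Convexity of $x\mapsto x^{-1/4}$ gives
\[
\E|a+Ag|^{-1/2}\le4(|a|^2+\|A\|_F^2)^{-1/4}.
\]

Let $k=1$. Write $f=a+A(\zeta+sg)$ and $\beta=s\|A\|_F$, so that $\|f\|_2^2\le|a|^2+2\beta^2$. Conditioning on $\zeta$ gives $\E|f|^{-1/2}\le4\,\E(|a+A\zeta|^2+\beta^2)^{-1/4}$. If $|a|\le\beta$, we bound this by $4\beta^{-1/2}$. Otherwise we use $\P(|A\zeta|>|a|/2)\le4\beta^2/|a|^2$ to bound it by $4(\sqrt2+4)|a|^{-1/2}$. Both bounds are at most $32\|f\|_2^{-1/2}$.

For larger $k$, condition on $y_1$ and use induction. Then apply the case $k=1$ to the affine map $y_1\mapsto f(y_1,\cdot)$, which takes values in $L^2$.
\end{proof}

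The next lemma holds regardless of how many training pairs are far apart.

\begin{lem}\label{lem:resid}
Let $a_j(\theta)$ be the conditional probability of passing the filter at level $j$. With probability at least $1-2^{-2t}$ over the training pairs, for all $j$ and all $w\in\ker U_j$ with $|w|\le1$,
\[
\E_\theta\big[a_j(\theta)\ip{\bar u_j}{w}^2\big]\le C_2^t\,m^{-2\gamma}.
\]
\end{lem}

\begin{proof}
Let $G=\E[u_ju_j^\top\mid\theta]$. Given $\theta$, the variable $\ip{u_j^{(1)}}{u_j^{(2)}}$ has mean $|\bar u_j|^2$ and second moment $\|G\|_F^2$. It is multilinear in at most $2t$ views. With $T'=2^{20t}T$, Lemma \ref{lem:anti} gives
\[
a_j\le\min\{1,(T'/\|G\|_F)^2\}.
\]
The mean of $\widehat\Sigma_j$ is the positive semidefinite matrix $\Sigma_j=\E[a_j\bar u_j\bar u_j^\top]$, and
\[
\tr\Sigma_j\le\E[a_j\|G\|_F]\le T'.
\]
Each term in the average has mean squared Frobenius norm at most $\E[a_j(\tr G)^2]\le mn\,\E[a_j\|G\|_F^2]\le mnT'^2$. By Chebyshev's inequality, $\|\widehat\Sigma_j-\Sigma_j\|_F\le T'/m$ except with probability $2^{-3t}$. The $(m+1)$st eigenvalue of $\Sigma_j$ is at most $T'/m$, so Weyl's inequality then gives $w^\top\Sigma_jw\le3T'/m$. Since $n\le2^t$, this is at most $C_2^tm^{-2\gamma}$. Take a union bound over $j$.
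\end{proof}

The filter must also let the relevant pairs through. This is where we use that the perturbation $e$ is much smaller than the noise.

\begin{lem}\label{lem:pass}
Fix the partition and the matrices $U_j$. If $|D^{[l]}|\le2$ for every $l$, then
\[
\P\big(a_j(\theta)<1/2\text{ for some }j\mid\omega\big)\le2^{-2t}.
\]
\end{lem}

\begin{proof}
All expectations are conditional on $\omega$. Let $y_l$ and $y_l'$ be the views of two copies, and let $S_l=\mathrm{Cov}(e^{[l]})\preceq\eta^2I$. For an $n\times n$ matrix $A$ and $x=b^{[l]}$,
\[
\E[(y_l^\top Ay_l')^2\mid\theta]\le(x^\top Ax)^2+2s^2(|Ax|^2+|A^\top x|^2)+4s^4\|A\|_F^2.
\]
Here $x=D^{[l]}+e^{[l]}$, and $e^{[l]}$ has independent centered coordinates bounded by $1$. Therefore $|Ax|$, $|A^\top x|$ and $x^\top Ax-\ip A{S_l}$ have $L^2$ norms at most $C\|A\|_F$. It follows that
\begin{equation}\label{eq:form}
\E\ip A{y_ly_l'^\top}^2\le C\big(\|A\|_F^2+\ip A{S_l}^2\big).
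\end{equation}

We have $\ip{u_j}{u_j'}=\ip P{\bigotimes_{l\le j}y_ly_l'^\top}$, where $P$ is an orthogonal projection on $(\R^n)^{\otimes j}$ of rank at most $k=mn$. The factors are independent by Lemma \ref{lem:copies}(b). Inequalities between positive semidefinite forms can be tensored, so \eqref{eq:form} yields
\[
\E\ip{u_j}{u_j'}^2\le C^j\sum_{J\subset\{1,\dots,j\}}\|P_J\|_F^2,
\]
where $P_J$ is the contraction of $P$ with $\bigotimes_{l\in J}S_l$. The matrix $P_J$ is positive semidefinite. Its trace is at most $\eta^{2|J|}k$, and its operator norm is at most $(\eta^2n)^{|J|}$. By \eqref{eq:eta} and $4\gamma\le1$,
\[
\|P_J\|_F^2\le n^{-4\gamma|J|}\,k\min\{k,n^{|J|}\}\le k^{2-4\gamma}.
\]
Thus $\E\ip{u_j}{u_j'}^2\le C_1^{2t}(mn)^{2-4\gamma}=2^{-4t}T^2$ for a universal $C_1$. Markov's inequality gives first $\E[1-a_j]\le4\cdot2^{-4t}$ and then $\P(a_j<1/2)\le8\cdot2^{-4t}$. Sum over $j$.
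\end{proof}

\subsection{The kernel identifies neighbors}

\begin{lem}\label{lem:kernel}
For a new pair, with probability taken over the training as well,
\[
\P(\kappa=0,\ |D|\le\rho)+\P(\kappa=1,\ |D|>\rho/s)\le2^{-t}.
\]
\end{lem}

\begin{proof}
Fix a scale $R$, and first consider pairs with $R/2<|D|\le R$. Among the at most $K^2$ differences of centers, choose $z$, as a function of $D$, with $|D-z|\le2r\le R/16$. Then $|z|^2\le1.13R^2$ and $0.21R^2\le\ip Dz\le1.07R^2$.

As functions of the partition, $|D^{[l]}|^2$, $|z^{[l]}|^2$ and $\ip{D^{[l]}}{z^{[l]}}$ have means $|D|^2/R^2$, $|z|^2/R^2$ and $\ip Dz/R^2$. Each is a sum of independent terms bounded by $\eta^2$, with total variance at most $2\eta^2$. Apply Bernstein's inequality to these sums, and then Hoeffding's inequality to $\ip{e^{[l]}}{z^{[l]}}$. Put $z_l=z^{[l]}/2$. Except with probability $8te^{-c/\eta^2}$, we obtain
\begin{equation}\label{eq:balanced}
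|D^{[l]}|\le2,\qquad|z_l|\le1,\qquad\tfrac1{16}\le\ip{b^{[l]}}{z_l}\le1\qquad\text{for all }l.
\end{equation}
By \eqref{eq:eta}, the exceptional probability is at most $2^{-2t}$ when $c_4$ is small. Discarding two more events of probability $2^{-2t}$, we may assume that the conclusion of Lemma \ref{lem:resid} holds and that every $a_j(\theta)\ge1/2$.

Let $u_j^z$ and $v_j^z$ be the values of the recursion at $(z_1,\dots,z_j)$. Put $w_j^z=(I-U_j^\top U_j)u_j^z\in\ker U_j$. These vectors have norm at most $1$, and
\[
\ip{\bar v_j}{v_j^z}=\ip{\bar v_{j-1}}{v_{j-1}^z}\ip{b^{[j]}}{z_j}-\ip{\bar u_j}{w_j^z}.
\]
Iterating this identity and using \eqref{eq:balanced}, we find
\[
|\bar v_t|\ge2^{-4t}-\sum_{j=1}^t|\ip{\bar u_j}{w_j^z}|.
\]
So $|\bar v_t|\ge2^{-5t}$ unless some term of the sum exceeds $2^{-5t}$. We bound the probability of this alternative using Lemma \ref{lem:resid}, Markov's inequality, and a union bound over $j$ and over those $z$ with all $|z_l|\le1$. The result is
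\[
2tK^2\,2^{10t}C_2^t\,m^{-2\gamma},
\]
which is at most $2^{-2t}$ for a suitable $C_3$. When $|\bar v_t|\ge2^{-5t}$, Lemma \ref{lem:anti} shows that the test accepts with conditional probability at most $32^t2^{-15t/2}\le2^{-2t}$. Altogether,
\[
\P(\text{the test accepts},\ R/2<|D|\le R)\le5\cdot2^{-2t}.
\]

Now let $|D|\le\rho\le sR$. Given $\omega$ and the partition, the views are independent and $\E\,y_ly_l^\top\preceq(|D^{[l]}|^2+3s^2)I$. The vector $v_t$ lists the coefficients of $y_1\otimes\dots\otimes y_t$ along at most $m$ orthonormal vectors. Since $\sum_l|D^{[l]}|^2\le ts^2$, the inequality of arithmetic and geometric means gives
\[
\E|v_t|^2\le m\prod_l(|D^{[l]}|^2+3s^2)\le m(4s^2)^t.
\]
The test rejects with probability at most $2^{40t}m(4s^2)^t$, which is at most $2^{-2t}$ for a suitable $c_4$. Summing both kinds of error over the scales gives $6t2^{-2t}\le2^{-t}$.
\end{proof}

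\subsection{Denoising and manifold fitting}\label{sec:shift}

To denoise a new sample $Y$, we take one step of mean shift with the learned kernel. Draw fresh reference samples $Y_1',Y_2',\dots$, and let $\kappa_k$ be the kernel of the pair $(Y,Y_k')$. It uses only first copies, and the same copy of $Y$ is used for every $k$. We average the second copies:
\[
\widehat X=\sum_k\kappa_kY_k'^{(2)}\Big/\sum_k\kappa_k.
\]

\begin{lem}\label{lem:shift}
Let $0<\delta<1/2$ and $t=\lceil2\log_2(8nK/\delta)\rceil$, and use $\lceil2^{Ct}\sigma^2\rceil$ reference samples. With probability at least $1-3\delta$ there is a probability measure $\nu$ on the support of $\mu$ such that
\[
\int|x-X|^2d\nu(x)\le2(\rho/s)^2,\qquad\Big|\widehat X-\int x\,d\nu(x)\Big|\le C\sqrt t.
\]
\end{lem}

\begin{proof}
Condition on the training, on $X$ and on the copy of $Y$. Except with probability $\delta$, the point $X$ lies in a covering ball of mass at least $\delta/K$, and then $\mu(B(X,\rho))\ge\delta/K$. Except with probability $\delta$, the conditional probability of the errors in Lemma \ref{lem:kernel} is at most $2^{-t}/\delta\le\delta/(8nK)$. Assume both.

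Let $A$ be the event that a reference sample has $\kappa=1$, and let $\nu$ be the law of $X'$ given $A$. Then $\P(A)\ge\delta/(2K)$ and $\P(|D|>\rho/s\mid A)\le1/(4n)$. Since $|D|^2\le4n$, the first inequality follows.

Let $e'$ be the perturbation of the reference sample. By Lemma \ref{lem:copies}(a),
\[
\E[Y'^{(2)}\mid A]=\int x\,d\nu(x)+\E[e'\mid A].
\]
For a unit vector $w$, Hoeffding's lemma gives $\E\exp(\lambda\ip{e'}w)\le\exp(C\lambda^2)$. By Jensen's inequality, $\lambda\,\E[\ip{e'}w\mid A]\le C\lambda^2+\log(1/\P(A))$. Taking $\lambda=\sqrt t$ gives $|\E[e'\mid A]|\le C\sqrt t$.

Finally, $\E|Y'^{(2)}|^2\le Cn\sigma^2$. Chebyshev's inequality for the numerator and the denominator shows that $\widehat X$ is within $1$ of $\E[Y'^{(2)}\mid A]$, except with probability $\delta$.
\end{proof}

\begin{thm}\label{thm:denoise}
Let $\mu$ be any distribution on $[-1,1]^n$ whose support is covered by $K$ balls of radius $r$. Let $0<\delta<1/2$ and $\ell=\log(nK/\delta)$. Assume \eqref{eq:model} with $\sigma\ge\max\{n^\gamma,\sqrt\ell\}$. Given $K,r,p,B,\delta$, an algorithm using $(nK/\delta)^{O(1/\gamma)}$ noisy samples and operations computes from a new sample $Y$ a point $\widehat X$ such that, with probability at least $1-\delta$,
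\[
|\widehat X-X|\le C^{1/\gamma}\big(r+\sigma\sqrt\ell\big).
\]
\end{thm}

\begin{proof}
If $\sigma>\sqrt n$, output $0$. Otherwise apply Lemma \ref{lem:shift} with $\delta/3$, after increasing $B$ by a constant factor so that $\sigma\ge\sqrt t$.
\end{proof}

For example, let $r=\varepsilon\sqrt n$ with $\varepsilon\le1$ and $n\ge\ell^2/\varepsilon^4$. Taking $\gamma=1/4$, we find that $\ell/\varepsilon^2$ random entries per sample suffice to predict the entries with root mean squared error $C\varepsilon$, in time polynomial in $nK/\delta$.

\begin{thm}\label{thm:noise}
Let $\mu$ be supported on $\M$ as in Section \ref{sec:back}, and assume \eqref{eq:model}. Let $h\le c\tau$ satisfy
\[
\max\{n^\gamma,\sqrt{\ell_h}\}\le\sigma\le h/\sqrt{\ell_h},\qquad h^2/\tau\ge\sqrt{\ell_h}.
\]
An algorithm using $C(nK_h)^{O(1/\gamma)}$ samples and operations finds an $(h,C)$-sample of $\M$ with probability at least $0.98$. The resulting $\Mput$ is a smooth manifold homeomorphic to $\M$, with
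\[
H(\M,\Mput)\le Ch^2/\tau,\qquad\mathrm{reach}(\Mput)\ge c\tau.
\]
In particular, $h$ may be any small constant multiple of $\tau$, provided that $\max\{n^\gamma,C\sqrt{\ell_\tau}\}\le\sigma\le c\tau/\sqrt{\ell_\tau}$ with corresponding constants.
\end{thm}

\begin{proof}
Take $r=h$ and $K=CK_h$. Draw $N=\lceil CK_h\log K_h\rceil$ samples. By Lemma \ref{lem:geom}(c), with probability $0.99$ every point of $\M$ is within $2h$ of one of their hidden points $X$. Apply Lemma \ref{lem:shift} to each of them with $\delta=1/(300N)$, increasing $B$ by a constant factor if necessary. Then $2^t\le C(nK_h)^6$ and $\rho/s\le Ch$. Each $\widehat X$ is within $Ch$ of its $X$. By \eqref{eq:bary}, it is within $Ch^2/\tau+C\sqrt t\le Ch^2/\tau$ of $\M$. Thin these points and apply Lemma \ref{lem:ridge}.
\end{proof}

\section{Missing entries}\label{sec:missing}

Now suppose that each coordinate of $X$ is revealed exactly, independently with probability $p$. Theorem \ref{thm:noise} gives a first approximation to $\M$. We show that the scale $h$ can then be halved repeatedly without increasing $p$.

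Call a finite set an \emph{$\varepsilon$-mesh} if it is $\varepsilon/2$-separated, lies within $\varepsilon/10$ of $\M$, and comes within $\varepsilon$ of every point of $\M$. We pass from samples to meshes by taking local convex hulls, as in \citet{divol}.

\begin{lem}\label{lem:mesh}
From an $(h,\Lambda)$-sample with $h\le c(d,\Lambda)\tau$, one can compute an $h/2$-mesh in polynomial time.
\end{lem}

\begin{proof}
Consider the simplices of diameter at most $12\Lambda h$ spanned by at most $d+1$ sample points. By \eqref{eq:count}, each point belongs to boundedly many of them. By \eqref{eq:bary}, they lie within $Ch^2/\tau$ of $\M$.

Let $x\in\M$. By \eqref{eq:spread}, the origin is in the convex hull of the vectors $\Pi(z-x)$, where $z$ ranges over the sample points within $6\Lambda h$ of $x$. Carath\'eodory's theorem and \eqref{eq:normal} show that $x$ is within $Ch^2/\tau$ of one of the simplices. Take an $h/16$-net of each simplex, and then a maximal $h/4$-separated subset of their union.
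\end{proof}

Results on matrix completion usually assume incoherence. Here a form of it follows from the reach. Define
\[
\psi(v)=\sum_i\min\{v_i^2,(16/\tau)^2\}.
\]
The function $\sqrt\psi$ is $1$-Lipschitz, and $\psi(av)\ge\psi(v)$ for $a\ge1$.

\begin{lem}\label{lem:secant}
Every unit secant $v=(x'-x)/|x'-x|$ of $\M$ satisfies $\psi(v)\ge1/2$.
\end{lem}

\begin{proof}
If $|x'-x|\ge\tau/8$, then every $|v_i|\le16/\tau$. Otherwise $|v-\Pi v|\le1/16$, where $\Pi$ is the tangent projection at $x$. The point $x+(\tau/4)\Pi v$ is within $\tau/16$ of $\M$, and hence of the cube. So $v=f+g$ with all $|f_i|\le8/\tau$ and $|g|\le5/16$. Wherever $|v_i|>16/\tau$ we have $|v_i|\le2|g_i|$. These coordinates carry squared norm at most $4|g|^2<1/2$.
\end{proof}

\begin{lem}\label{lem:refine}
Let $p\ge C\ell_\tau/\tau^2$ and $\varepsilon\le c\tau$. Given an $\varepsilon$-mesh $Z$, one can compute an $(\varepsilon,C)$-sample with probability at least $1-\varepsilon/\tau$, using $C(nK_\varepsilon)^{O(1)}$ samples and operations. The constants depend only on $d$.
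\end{lem}

\begin{proof}
By randomizing, write the set of revealed coordinates as $S\cup S'$, where $S$ and $S'$ are independent and each contains every coordinate independently with probability $p'=1-\sqrt{1-p}$. Then $p'\ge p/2\ge1/n$. We use $S$ to locate a sample and $S'$ to average. Write $v_S$ for the restriction of $v$ to $S$, and let
\[
\psi_S(v)=\frac1{p'}\sum_{i\in S}\min\{v_i^2,(16/\tau)^2\}.
\]

\emph{Locating a sample.} Call $z\in Z$ a candidate if $|(z-X)_S|\le\varepsilon$. Discard the sample if the set of candidates has diameter greater than $12\sqrt n\,\varepsilon$. Otherwise let $\widetilde X$ be a candidate minimizing $\psi_S((z-X)/8\varepsilon)$. The mesh point $z^*$ nearest to $X$ is always a candidate. So every retained sample satisfies
\begin{equation}\label{eq:certified}
|\widetilde X-X|\le13\sqrt n\,\varepsilon.
\end{equation}
We claim that for each fixed $X\in\M$, except with probability $\beta=(nK_\tau)^{-d-2}$, the sample is retained and $|\widetilde X-X|\le9\varepsilon$.

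Put $\alpha=1/(10\sqrt n)$. The unit secants starting at $X$ have an $\alpha$-net of size $CK_\tau n^d$. Indeed, the directions of secants shorter than $c\alpha\tau$ are close to the unit tangent sphere, and the others are approximated using a $c\alpha^2\tau$-net of $\M$. By Lemma \ref{lem:secant} and Chernoff's bound, each vector $v$ of this net has $\psi_S(v)\ge1/4$, except with probability $e^{-cp\tau^2}$. If this holds throughout the net, then $|v_S|\ge\sqrt{p'}/2-\alpha\ge0.4/\sqrt n$ for every unit secant at $X$. Applying this to the point of $\M$ nearest to a candidate, we see that all candidates are within $6\sqrt n\,\varepsilon$ of $X$. The sample is then retained.

There are at most $CK_\tau n^{d/2}$ mesh points within that distance of $X$. If $z$ is one of them and $|z-X|\ge9\varepsilon$, then $\psi((z-X)/8\varepsilon)\ge1/3$, by Lemma \ref{lem:secant} and the two properties of $\psi$. On the other hand, $\psi((z^*-X)/8\varepsilon)\le1/64$. By Chernoff's bound, the corresponding values of $\psi_S$ are at least $1/6$ and at most $1/32$, each except with probability $e^{-cp\tau^2}$. The total failure probability is at most $CK_\tau n^de^{-cp\tau^2}\le\beta$. This proves the claim.

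\emph{Averaging.} For $z\in Z$, let $A_z$ be the event that the sample is retained and $|\widetilde X-z|\le11\varepsilon$. By the claim,
\[
\P(A_z)\ge\tfrac12\mu(B(z,2\varepsilon))\ge c\,\varepsilon^d/\vol\M.
\]
By the claim and \eqref{eq:certified},
\[
\E\big[|X-z|^2\mid A_z\big]\le(20\varepsilon)^2+\beta\,(24\sqrt n\,\varepsilon)^2\,\frac{\mu(B(z,24\sqrt n\,\varepsilon))}{\P(A_z)}\le C\varepsilon^2,
\]
because the last ratio is at most $CK_\tau n^{d/2}$. By \eqref{eq:bary}, the point $\E[X\mid A_z]$ is within $C\varepsilon^2/\tau$ of $\M$, and it is within $C\varepsilon$ of $z$.

Given $X$, the vector $X_{S'}/p'$ is independent of $A_z$ and has mean $X$. Its mean squared norm is at most $n^2$. Also $\P(A_z)\ge c/K_\varepsilon$, $\#Z\le CK_\varepsilon$, $\tau\ge1$ and $\tau/\varepsilon\le CK_\varepsilon$. By Chebyshev's inequality, the stated number of samples estimates all the points $\E[X\mid A_z]$ to within $\varepsilon^2/\tau$, with the stated probability. Thin the estimates.
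\end{proof}

\begin{thm}\label{thm:missing}
Let $\mu$ be supported on $\M$ as in Section \ref{sec:back}, and let each coordinate be revealed independently with probability $p$. Suppose that
\[
\tau\ge C\sqrt{\ell_\tau}\max\{n^\gamma,\sqrt{\ell_\tau}\},\qquad p\ge C\ell_\tau/\tau^2.
\]
For every $0<h\le c\tau$, an algorithm using $C(nK_\tau)^{O(1/\gamma)}+C(nK_h)^{O(1)}$ samples and operations outputs, with probability at least $0.9$, a smooth manifold $\Mput$ that is homeomorphic to $\M$ and satisfies \eqref{eq:goal}. On this event it also completes a new sample to within distance $9h$, except with probability $1/(nK_\tau)$.
\end{thm}

\begin{proof}
Let $h_0$ be a sufficiently small constant multiple of $\tau$. Theorem \ref{thm:noise} applies with $\sigma=\max\{p^{-1/2},n^\gamma,\sqrt{\ell_{h_0}}\}$ and gives an $(h_0,C)$-sample. Lemmas \ref{lem:mesh} and \ref{lem:refine} together halve the scale. The constant of the new sample does not depend on that of the old one, so the step can be repeated. The failure probabilities sum to at most $h_0/\tau$. Stop at the first scale below $h$ and apply Lemma \ref{lem:ridge}. The last assertion is the claim in the proof of Lemma \ref{lem:refine}, applied to the final mesh.
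\end{proof}

\section{Lower bounds}\label{sec:lower}

Our examples are disjoint unions of round spheres centered at the words of a code. The following is a standard Gilbert--Varshamov argument.

\begin{lem}\label{lem:code}
Let $k\ge2$, $q\ge16k$ and $\sum_{j\le w}\binom qj\le2^{k-2}$. There is a set $\mathcal C\subset\{\pm1\}^q$ of size $2^k$ such that any $w$ coordinates of a uniform element are independent uniform signs. Moreover, $\mathcal C$ is $\sqrt q$-separated, and its distance from $-\mathcal C$ is at least $\sqrt q$.
\end{lem}

\begin{proof}
Choose $a_1,\dots,a_q\in\mathbb F_2^k$ uniformly, and take the words $((-1)^{a_j\cdot u})_{j\le q}$ for $u\in\mathbb F_2^k$. Except with probability $2^{k+1}e^{-q/8}\le1/4$, every $u\ne0$ gives between $q/4$ and $3q/4$ minus signs. Except with probability $1/4$, any $w$ of the $a_j$ are linearly independent.
\end{proof}

\subsection{The thresholds}

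\begin{thm}\label{thm:info}
For each $d$ there are $c,C>0$ such that the following holds for $K\ge C$, $n\ge C\log K$ and $A\ge C$. There are $\tau\ge c\sqrt n$ and two $d$-manifolds $\M_\pm\subset[-1,1]^n$, with reach at least $\tau$, volume at most $K\tau^d$ and $H(\M_+,\M_-)\ge2\tau$, whose uniform distributions cannot be distinguished with probability $2/3$ from fewer than $K^{c\log A}$ samples in either of these settings:
\begin{enumerate}
\item[(a)] entries are revealed exactly with probability $p\le A^{-2}\log K/\tau^2$;
\item[(b)] $p$ and $B$ are prescribed with $\sigma\ge A\tau/\sqrt{\log K}$, and the noise is a suitable known law satisfying \eqref{eq:model}.
\end{enumerate}
\end{thm}

\begin{proof}
Take $2^k$ to be a small constant multiple of $K$, and apply Lemma \ref{lem:code} with $q=16k$ and $w=\lfloor ck\rfloor$. Let $j=\lfloor n/((d+2)q)\rfloor$. To form $\M_\pm$, concatenate a word of $\pm\mathcal C$, with each coordinate repeated $j$ times, and a point of the unit sphere $S^d$, with each coordinate repeated $jq$ times. Pad with zeros. The geometric assertions hold with $\tau=\sqrt{jq}/2$. Any $w$ coordinates have the same joint law on the two manifolds.

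In case (a), put $\sigma=p^{-1/2}$. In both cases $n/\sigma^2\le C(w+1)/A^2$, so
\[
\Gamma:=\sum_{i>w}\binom ni\sigma^{-2i}\le\sum_{i>w}(C/A^2)^i\le A^{-(w+1)}.
\]
In case (a), the total variation distance for one sample is at most the probability that more than $w$ entries are revealed, which is at most $\Gamma$.

In case (b), let $Y_i=\pm B$ with probabilities $(p\pm X_i/B)/2$, and $Y_i=0$ otherwise. The likelihood ratio with respect to $X=0$ is $\prod_i(1+X_iY_i/\sigma^2)$. Under $X=0$ the monomials $\prod_{i\in S}(Y_i/\sigma)$ are orthonormal. The two averaged likelihood ratios have the same coefficients for $|S|\le w$, so their squared $L^2$ distance is at most $4\Gamma$. The total variation distance is therefore at most $\sqrt\Gamma$.

In either case a successful test needs at least $\Gamma^{-1/2}/3$ samples.
\end{proof}

\subsection{The exponent}

A statistical query algorithm \citep{kearns} submits functions with values in $[-1,1]$ and receives their expectations up to an adversarial error $\zeta$. We allow functions of two independent samples, since our kernel is trained on pairs. The example below hides noisy parities on a few coordinates, a familiar source of hardness for mixtures of product distributions \citep[see][]{cm}.

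\begin{thm}\label{thm:sq}
Fix $d$ and $\gamma\le1/24$. Let $n$ be large, and let $n\le K\le\exp(n^{\gamma/2})$. There is a family of instances with $Y\in\{\pm1\}^n$ and $V\le K\tau^d$, satisfying the hypotheses of Theorem \ref{thm:noise} with $h=c\tau$, that has the following property. Any algorithm that makes $N$ queries of tolerance $\zeta$, and finds $\M$ to Hausdorff distance $\tau/2$ with probability $2/3$, has
\[
N/\zeta\ge K^{1/(14\gamma)}.
\]
\end{thm}

\begin{proof}
Take $2^k$ to be a small constant multiple of $K$. Let $q=\lfloor n^{3\gamma}\rfloor-1$ and $w=\lfloor(k-2)/(3\gamma\log_2n)\rfloor$. Lemma \ref{lem:code} applies because $(q+1)^w\le2^{k-2}$. On $(d+1)q$ fixed coordinates, place $S^d$ with each coordinate repeated $q$ times. Among the remaining coordinates, of which there are at least $n/2$, place $\mathcal C/2$ on a set $I$ of size $q$ and put zeros elsewhere. The resulting manifold $\M_I$ has reach at least $\tau=\sqrt q/4$ and volume at most $K\tau^d$.

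Let $Y_i$ be a random sign with mean $X_i$. Then \eqref{eq:model} holds with $p=1$ and $\sigma=B=n^\gamma$. The hypotheses of Theorem \ref{thm:noise} hold because $\tau\asymp n^{3\gamma/2}$ and $\ell_h\le Cn^{\gamma/2}$.

Let $P_0$ be the law of $Y$ when the code is replaced by zeros, and let $L_I$ be the likelihood ratio of the instance $I$ with respect to $P_0$. For independent uniform words $x$ and $x'$ placed on $I$ and $J$,
\[
\ip{L_I}{L_J}=\E\prod_{i\in I\cap J}(1+x_ix_i'/4).
\]
This lies in $[0,2^{|I\cap J|}]$, and it equals $1$ if $|I\cap J|\le w$. For independent uniform $I$ and $J$ we have $\P(|I\cap J|\ge j)\le(2q^2/n)^j\le(2n^{-3/4})^j$. For a query $f$, let $\Delta_I=\ip f{L_I^{\otimes2}-1}$ be the change in its expectation. By the Cauchy--Schwarz inequality,
\[
(\E_I|\Delta_I|)^2\le\big\|\E_I\,\mathrm{sign}(\Delta_I)(L_I^{\otimes2}-1)\big\|_2^2\le\E_{I,J}\big|\ip{L_I}{L_J}^2-1\big|\le\sum_{j>w}(8n^{-3/4})^j\le n^{-(w+1)/2}.
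\]
Hence $\E_I|\Delta_I|\le2^{-(k-2)/(12\gamma)}\le K^{-1/(13\gamma)}$.

Suppose that $N/\zeta<K^{1/(14\gamma)}$. Fix the randomness of the algorithm and answer every query according to $P_0$. By Markov's inequality, these answers are valid for all but a fraction $o(1)$ of the sets $I$. The output does not depend on $I$. Pick a point of the output, delete its sphere coordinates, and call the result $z$. If the output is within $\tau/2$ of $\M_I$, then $z$ is within $\tau/2$ of a vector of norm $2\tau$ supported on $I$. Thus $z\ne0$ and $|z_I|^2\ge|z|^2/2$. By Markov's inequality this holds for at most a fraction $4q/n$ of the sets $I$. The average probability of success is therefore $o(1)$.
\end{proof}

\section{Discussion}\label{sec:disc}

With a learned kernel, the ridge of a KDE recovers a manifold from samples that are almost entirely missing, or that are corrupted by noise of unknown law. The cost of not knowing the noise is governed by $\gamma$, which measures how widely the manifold is spread over the coordinates.

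Several questions remain. Our exponents and constants are far too large for practical use, and the constant in the noise threshold deteriorates exponentially in $1/\gamma$. The thresholds contain $\log(nK)$ while Theorem \ref{thm:info} contains $\log K$, so they are not known to be sharp when $n$ is superpolynomial in $K$. Under noise, the accuracy in Theorem \ref{thm:noise} is limited to order $\sigma^2\ell_h/\tau+\sqrt{\ell_h}$, which we do not claim to be optimal. Finally, Lemma \ref{lem:copies} uses independence across coordinates, and it would be useful to know how much dependence can be allowed.

\end{document}
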